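# Minimax Rates for Extrapolating Schrödinger Bridge Potentials in the Hilbert Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transformed Schrödinger potential is defined on all of $\mathbb R^d$, but recent guarantees for its fixed-point estimator control the relative error only on a fixed ball $B_R$. We determine how large the ball can be. The dimension and the Gaussian reference kernel are fixed, the terminal density is sub-Gaussian, and the initial density is supported in a convex body and dominates a given function. With $N$ initial and $M$ terminal observations, the minimax squared Hilbert distance on $B_R$, truncated at one, has order $\min\{1,\Gamma(R)/N+1/M\}$, uniformly in $R\ge1$. Here $\Gamma$ is an explicit packing functional of caps of the body. Under the two-ball assumption of Belomestny, Naumov, Puchkin and Suchkov, with distinct radii, consistent estimation stops at a radius of order $\log N$, which we locate up to an additive constant. For densities bounded below on the whole body and $d\ge2$, balls are the easiest convex bodies and polytopes are the hardest, in order of magnitude. For Hölder densities bounded below on a ball, with $d\ge2$, we find three regimes and the optimal rate on the whole space.

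## 1 INTRODUCTION

The Schrödinger bridge between densities $\rho_0$ and $\rho_T$ on $\mathbb R^d$ is the process with these endpoint laws that has the least entropy relative to a reference process. If the reference has transition density $q_T$, the endpoints of the bridge have joint density $\nu_0(x)q_T(x,y)\nu_T(y)$. The transformed potential $g^\star=\rho_T/\nu_T$ solves

$$
g^\star(y)=\int\frac{q_T(x,y)}{D(x)}\rho_0(x)\,dx,\qquad D(x)=\int\frac{q_T(x,y)}{g^\star(y)}\rho_T(y)\,dy. \tag{1}
$$

We observe independent samples $X_1,\dots,X_N\sim\rho_0$ and $Y_1,\dots,Y_M\sim\rho_T$. Since (1) determines $g^\star$ up to a factor, a natural error is Hilbert's projective distance on $B_R=\{|y|\le R\}$,

$$
H_R(g,g^\star)=\operatorname*{ess\,sup}_{B_R}\log\frac g{g^\star}-\operatorname*{ess\,inf}_{B_R}\log\frac g{g^\star}.
$$

Belomestny et al. [2026a] estimate $g^\star$ by empirical risk minimization (ERM) of the residual in (1). One of their aims is to obtain a potential that can be evaluated away from the sample. They use the norm

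$$
\|u\|_{R,\lambda}=\tfrac12\operatorname*{osc}_{B_R}(u/g^\star)+\lambda\|u\|_{L^2(\mathbb R^d)},
$$

whose first term linearizes $H_R/2$. For a particular radius $R$, and on a localization event, they state a squared error of order $N^{-1/2}+M^{-1/2}$ up to logarithms. The constant in their argument grows like $e^{cR^2}$. They ask whether the rate $1/N+1/M$ is possible.

This leaves room for improvement in $N$, in $M$ and in $R$. We find the limit in all three variables at once. The terminal observations reach only a distance of order $\sqrt{\log M}$ from the origin, so one might expect this to be the range in which $g^\star$ can be learned. In fact the range is set by the *initial* sample and by the shape of its support.

**Contributions** All results concern fixed $d$ and $T$, sub-Gaussian terminal laws, and squared error truncated at one.

- For every convex body and every lower envelope of the initial density with mass in $(0,1)$, we characterize the minimax risk up to constants. The empirical fixed point attains it at all radii, without knowing the body or the envelope.
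- Under the assumptions on the marginals in Belomestny et al. [2026a], with nondegenerate constants and $d\ge2$, the risk in their norm has order
$$
\min\Big\{1,\ \frac{R^{(d+1)/2}\,e^{(R_0-r_0)R/T}\log(2R)}{N}+\frac1M\Big\},
$$
where $r_0\le R_0$ are the radii in their support condition. No hypothesis class or loss function improves on this.
- For densities bounded below on a convex body and $d\ge2$, the coefficient of $1/N$ lies between $R^{(d+1)/2}\log(2R)$ and $R^d$. Balls and polytopes attain the two ends.
- For Hölder densities of order $s\le1$ bounded below on a ball, with $d\ge2$, we determine the risk for all $1\le R\le\infty$.

**Related literature** The residual formulation comes from Belomestny et al. [2026b]. For compactly supported marginals, parametric rates for empirical potentials are due to del Barrio et al. [2023] and Rigollet and Stromme [2025]. González-Sanz et al. [2026] obtain constants polynomial in the regularization. The closest result in the Hilbert metric is that of Belomestny [2026], who proves a root-$n$ bound on fixed compact spaces and a matching two-point lower bound. Unbounded marginals are treated by Werenski et al. [2023] for entropic maps in integrated losses, and by Gonzalez and Mena [2026] when the other marginal is discrete. The out-of-sample extension of the Sinkhorn solution is standard; see Pooladian and Niles-Weed [2025]. To our knowledge, the minimax dependence on the evaluation radius has not been determined before.

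Several ideas in our proofs have precedents. Projective contraction of the Sinkhorn map goes back to Franklin and Lorenz [1989] and Chen et al. [2016]. We treat relative deviations by the peeling method of Alexander [1987] and Giné and Koltchinskii [2006]. Our packing functional is a weighted relative of the star number of Hanneke and Yang [2015]. Unions of small caps, and the opposite roles of balls and polytopes, are familiar from random polytopes [Bárány and Larman, 1988]. Polar volumes of caps are used by Arya et al. [2022], and the Jacobian of the logarithmic Laplace transform by Klartag [2006].

## 2 MAIN RESULTS

We work under the following assumptions.

**(Q)** $q_T(x,y)=(2\pi T)^{-d/2}\exp(-|x-y|^2/(2T))$.

**(P0)** $K\subset\mathbb R^d$ is a compact convex set with nonempty interior. The function $\sigma\ge0$ vanishes outside $K$ and has mass $|\sigma|:=\int\sigma\in(0,1)$. The class $\mathcal P_0$ consists of all densities $\rho_0\ge\sigma$ supported in $K$.

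**(PT)** There are $b,b'>0$ such that every density in the class $\mathcal P_T$ satisfies $\int e^{b|y|^2}\rho_T\le b'$. For some density $\bar\rho_T$ and some $\eta_T>0$, the class contains all densities $(1+h)\bar\rho_T$ with $\|h\|_\infty\le\eta_T$.

The second part of (PT) is needed only for lower bounds. Assumption (R0) of Belomestny et al. [2026a] is the case

$$
K=B(x_0,R_0),\qquad \sigma=\rho_{0,-}\mathbf 1_{B(x_0,r_0)},\qquad 0<r_0\le R_0. \tag{R0}
$$

Their terminal class is

$$
c_T^-e^{-b_T^-|y|^2}\le\rho_T(y)\le c_T^+e^{-b_T^+|y|^2}. \tag{RT}
$$

It satisfies (PT) whenever some density obeys these bounds with strictly better constants $c_T^\pm$.

The constants $c,C>0$, and those implicit in $\asymp$, may depend on $d$, $T$ and the classes. They never depend on $N$, $M$ or $R$. We write $\mu(\varphi)=\int\varphi\,d\mu$ and identify densities with measures. The minimax risk is

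$$
\mathfrak M(N,M,R)=\inf_{g}\ \sup_{\rho_0\in\mathcal P_0,\ \rho_T\in\mathcal P_T}\mathbb E\min\{1,H_R(g,g^\star)^2\},
$$

where $g$ ranges over all estimators. We denote by $(\widehat g,\widehat D)$ the solution of (1) with the empirical measures $\widehat\rho_0,\widehat\rho_T$ in place of the marginals. The first equation defines $\widehat g$ on all of $\mathbb R^d$.

For $\theta\in\mathbb R^d$ and $x\in K$, put

$$
\delta_\theta(x)=\max_{z\in K}\theta\cdot(z-x),\qquad e_\theta(x)=e^{-\delta_\theta(x)}.
$$

The function $\delta_\theta$ is affine and nonnegative on $K$. Its sublevel sets are caps of $K$, and $e_\theta$ is a smoothed indicator of the cap of width $1/|\theta|$.

**Definition 2.1.** Let $m\ge1$ be an integer and $0<p\le1/m$. An *$(m,p)$-configuration at radius $R$* consists of vectors $\theta_1,\dots,\theta_m\in B_{R/T}$ and points $x_1,\dots,x_m\in K$ such that

$$
\sigma(e_{\theta_k})\le p,\qquad \delta_{\theta_k}(x_k)\le1,\qquad \delta_{\theta_k}(x_l)\ge4+\log m\quad(l\ne k).
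$$

Let $\Gamma(R)$ be the supremum of $\log(em)/p$ over these configurations.

Thus $\Gamma$ is large when there are many light caps, each containing a point far from the other caps. It is finite, nondecreasing and at least one. Our main result is the following.

**Theorem 2.2.** *Assume* (Q), (P0) *and* (PT). *For all $N,M\ge1$ and $R\ge1$,*

$$
\mathfrak M(N,M,R)\asymp\min\Big\{1,\ \frac{\Gamma(R)}N+\frac1M\Big\}.
$$

*The upper bound is attained by $\widehat g$.*

Since $\sigma(e_{t\theta})\to0$ as $t\to\infty$ for $\theta\ne0$, we always have $\Gamma(R)\to\infty$. Uniformly consistent estimation in the global Hilbert metric is therefore impossible over $\mathcal P_0$. Next we compute $\Gamma$.

**Theorem 2.3.** *Assume* (P0) *and let $R\ge1$.*

(i) *In the case* (R0) *with $d\ge2$,*
$$
\Gamma(R)\asymp R^{(d+1)/2}\,e^{(R_0-r_0)R/T}\log(2R).
$$
*For $d=1$ the same holds without the logarithm.*

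(ii) *If $d\ge2$ and $\sigma=a\mathbf 1_K$, then*
$$
c\,R^{(d+1)/2}\log(2R)\le\Gamma(R)\le C\,R^d.
$$
*The lower order is attained when $K$ is a ball, and the upper order when $K$ is a polytope.*

For $d\ge2$ and $N,M\to\infty$, the two theorems give exact conditions for consistency.

| Initial class | $\mathfrak M\to0$ if and only if |
|---|---|
| (R0) with $r_0<R_0$ | $\frac{R_0-r_0}{T}R-\log N+\frac{d+1}2\log\log N+\log\log\log N\to-\infty$ |
| $\sigma=a\mathbf 1_K$, $K$ a ball | $R=o\big((N/\log N)^{2/(d+1)}\big)$ |
| $\sigma=a\mathbf 1_K$, $K$ a polytope | $R=o(N^{1/d})$ |

None of the conditions involves $M$. The same rate holds in the mixed norm.

**Corollary 2.4.** *In Theorem 2.2, let $\mathcal P_T$ be given by* (RT) *with $b_T^+>1/T$, and fix $\lambda>0$. Normalize $g^\star$ by $\rho_T(\mathbf 1_{B_R}/g^\star)=1$. Normalize $\widehat g$ by $\widehat\rho_T(\mathbf 1_{B_R}/\widehat g)=1$, or arbitrarily if no $Y_j$ lies in $B_R$. Then Theorem 2.2 holds with $\|g-g^\star\|_{R,\lambda}$ in place of $H_R(g,g^\star)$, with constants that also depend on $\lambda$.*

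Whenever this normalization is possible, $\widehat g$ has zero empirical risk in the sense of Belomestny et al. [2026a]. For fixed $R$, the corollary gives the rate $1/N+1/M$ that they ask for, without a localization event, and shows that it is optimal. The upper bound concerns this particular minimizer. We make no claim about ERM over their Hermite class.

Finally we ask whether structural assumptions extend the range. If $\sigma$ is smooth and supported in the interior of $K$, bounds on derivatives of $\rho_0$ do not change the rate (Remark A.7). If the density is bounded below up to the boundary, smoothness does help.

**Theorem 2.5.** *Assume* (Q), (PT) *and* (P0) *with $d\ge2$, $K=B_1$ and $\sigma=a\mathbf 1_K$. Fix $s\in(0,1]$ and $L>0$, and restrict $\mathcal P_0$ to densities with $|\rho_0(x)-\rho_0(x')|\le L|x-x'|^s$ on $K$. For $N\ge2$, $M\ge1$ and $1\le R\le\infty$, the minimax risk has order $\Psi+1/M$, where*

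$$
\Psi=\min\bigg\{\frac{R^{\frac{d+1}2}\log(2R)}N,\ \Big(\frac{R^{\frac{d-1}2}\log(2R)}N\Big)^{\frac{2s}{2s+1}},\ \Big(\frac{\log N}N\Big)^{\frac{2s}{2s+d}}\bigg\}.
$$

The three terms correspond to no smoothing, smoothing in the normal direction only, and smoothing in all directions.

### 2.1 SKETCH OF THE PROOF

We first view (1) as a fixed-point equation for $D$ on the compact set $K$. There it is a strict contraction, and $D$ is estimated at the parametric rate. The error in $D$ passes to $g^\star$ without amplification, on all of $\mathbb R^d$. This explains why the term $1/M$ does not depend on $R$.

What remains is the relative error of $\widehat\rho_0(fe_\theta)$, uniformly over $|\theta|\le R/T$, for a fixed weight $f\asymp1$. This error is controlled by the mass of the union of all light caps. The key step is that a large union yields a large configuration: we sample points from the union and pull each one toward the tip of its cap. Conversely, a configuration yields a testing problem, in which a little mass is placed near each $x_k$ and one of these masses is increased. The two bounds therefore involve the same functional.

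Appendix A proves Theorem 2.2 and Corollary 2.4. Appendices B and C prove Theorems 2.3 and 2.5.

## 3 CONCLUSION

For a compactly supported initial law and a sub-Gaussian terminal law, the relative accuracy of an estimated potential at a distant point is limited by the number of initial observations in a thin cap. Over the classes (P0), the empirical fixed point already uses this information at the optimal rate. Two questions remain open.

- If $\rho_T$ has only polynomial moments, $D$ may be unbounded near $\partial K$. Our reduction then fails, and the term in $M$ may depend on $R$.
- Our constants are not uniform in $d$ or as $T\to0$, so the joint dependence on $R$, $d$ and $T$ is not determined here.

## A PROOF OF MAIN RESULTS

Throughout the appendices, $r=R/T$ and $w(y)=\exp(\operatorname{diam}(K)|y|/T)$. We write $H_K$ and $H_\infty$ for the Hilbert distances on $K$ and on $\mathbb R^d$.

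### A.1 REDUCTION TO A LINEAR PROBLEM

For measures $\mu_0$ on $K$ and $\mu_T$ on $\mathbb R^d$, define

$$
\mathsf A_{\mu_0}F(y)=\int\frac{q_T(x,y)}{F(x)}\mu_0(dx),\qquad \mathsf B_{\mu_T}g(x)=\int\frac{q_T(x,y)}{g(y)}\mu_T(dy).
$$

Positivity gives $H_\infty(\mathsf A_{\mu_0}F,\mathsf A_{\mu_0}F')\le H_K(F,F')$. If $g$ is a positive mixture of the functions $q_T(x',\cdot)$ with $x'\in K$, then $g(y)/g(0)$ is an average of $\exp(x'\cdot y/T-|y|^2/(2T))$. Hence

$$
\frac1{w(y)}\,\frac{q_T(x,0)}{g(0)}\le\frac{q_T(x,y)}{g(y)}\le w(y)\,\frac{q_T(x,0)}{g(0)},\qquad x\in K. \tag{2}
$$

**Lemma A.1.** *Let $\mu_0,\mu_T$ be probability measures with $\mu_T(w)<\infty$, and let $\mathsf S=\mathsf B_{\mu_T}\mathsf A_{\mu_0}$. For positive continuous functions $F,F'$ on $K$,*

$$
H_K(\mathsf SF,\mathsf SF')\le\big(1-\mu_T(w)^{-3}\big)H_K(F,F').
$$

*Consequently, system* (1) *for $(\mu_0,\mu_T)$ has a positive solution, unique up to scale.*

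*Proof.* Put $u=\log(F'/F)$, $F_t=Fe^{tu}$ and $g_t=\mathsf A_{\mu_0}F_t$. By (2) we may differentiate under the integrals. This gives $\partial_t\log\mathsf SF_t=P_tQ_tu$, with Markov kernels

$$
P_t(x,dy)=\frac{q_T(x,y)\mu_T(dy)}{g_t(y)\,\mathsf SF_t(x)},\qquad Q_t(y,dx)=\frac{q_T(x,y)\mu_0(dx)}{F_t(x)g_t(y)}.
$$

By (2), $Q_t(y,\cdot)\ge Q_t(0,\cdot)/w(y)$ and $P_t(x,dy)\ge\mu_T(dy)/(w(y)\mu_T(w))$. Jensen's inequality gives $P_tQ_t(x,\cdot)\ge\mu_T(w)^{-3}Q_t(0,\cdot)$ for every $x$. Thus $P_tQ_t$ contracts oscillations by the stated factor. Integrating over $t\in[0,1]$ proves the inequality.

Banach's theorem gives $D$, unique up to scale, with $\mathsf SD$ proportional to $D$. The factor is one because $\mu_0(\mathsf SD/D)=1$. By (2), the function $D$ in any solution of (1) is positive and continuous, so uniqueness follows. □

Fix a density $\rho_0$ on $K$ and $\rho_T\in\mathcal P_T$, and normalize $g^\star(0)=1$. By (2) and (PT), both $D$ and $f:=q_T(\cdot,0)/D$ lie between two positive constants on $K$. For a measure $\mu_0$ on $K$, put $\widetilde g=\mathsf A_{\mu_0}D$. Then

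$$
\frac{\widetilde g(T\theta)}{g^\star(T\theta)}=\frac{\mu_0(fe_\theta)}{\rho_0(fe_\theta)}. \tag{3}
$$

We rescale $f$ so that $c\le f\le1$, which does not affect (3).

**Lemma A.2.** *Let $(g',D')$ solve* (1) *for $(\mu_0,\mu_T)$ as in Lemma A.1. Then $H_\infty(g',\widetilde g)\le H_K(D',D)$, and the following bounds hold.*

(i) *If $\mu_0$ is a density and $\mu_T=(1+h)\rho_T$ with $\|h\|_\infty\le1$, then*
$$H_K(D',D)\le C(\|\mu_0-\rho_0\|_1+\|h\|_\infty).$$

(ii) *For the empirical measures, $\mathbb E\min\{1,H_K(\widehat D,D)^2\}\le C(1/N+1/M)$.*

*Proof.* The first claim holds because $g'=\mathsf A_{\mu_0}D'$. Lemma A.1 and the triangle inequality give

$$
H_K(D',D)\le\mu_T(w)^3H_K(\mathsf B_{\mu_T}\widetilde g,D).
$$

Since $\widetilde g(0)\asymp1$, (2) gives $q_T/\widetilde g\le Cw$ and $\mathsf B_{\mu_T}\widetilde g\ge c/\mu_T(w)$. Therefore

$$
H_K(D',D)\le C\mu_T(w)^4\Big[\mu_T\big(w\,|\widetilde g/g^\star-1|\big)+\sup_K|\mathsf B_{\mu_T}g^\star-D|\Big]. \tag{4}
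$$

In case (i), (2) gives $|\widetilde g/g^\star-1|\le Cw\|\mu_0-\rho_0\|_1$. Also $|\mathsf B_{\mu_T}g^\star-D|\le\|h\|_\infty D$. This proves (i).

In case (ii), $\widetilde g(y)/g^\star(y)$ is an average of $N$ independent variables with mean one and values in $[0,Cw(y)]$. The two samples are independent, so the first term in brackets has second moment at most $C\rho_T(w^3)/N$.

For the second term, the norm of $q_T(\cdot,y)/g^\star(y)$ in the Sobolev space $W^{d,2}(\operatorname{int}K)$ is at most $C(1+|y|)^dw(y)$. This Hilbert space embeds in $C(K)$, so the second term has second moment at most $C/M$. Finally, Chebyshev's inequality gives $\widehat\rho_T(w)\le2\rho_T(w)$ outside an event of probability $C/M$. □

### A.2 THE UPPER BOUND

Fix $\rho_0\in\mathcal P_0$ and write $\Gamma=\Gamma(R)$. For $0<p\le1$ let

$$
\Theta_p=\{\theta\in B_r:\rho_0(e_\theta)\le p\},
$$

and let $\Theta_p'$ be a countable dense subset. If $\Theta_p$ is nonempty, there is a $(1,p)$-configuration, so $\Gamma p\ge1$.

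**Lemma A.3.** *Let $\Theta_p\neq\emptyset$ and $u\ge1$. The set $W_u=\bigcup_{\theta\in\Theta_p'}\{x\in K:\delta_\theta(x)\le u\}$ satisfies $\rho_0(W_u)\le p\,e^{7u\Gamma p}$.*

*Proof.* Let $m=\lfloor e^{\Gamma p}\rfloor$. If $mp>1$, the bound is trivial. Otherwise, since $\log(em)>\Gamma p$, there is no $(m,p)$-configuration.

Put $U=u(4+\log m)$ and suppose that $\rho_0(W_u)>m^2e^Up$. Draw $\xi_1,\dots,\xi_m$ independently from $\rho_0(\cdot\mid W_u)$. Let $\theta_k$ be the first element of $\Theta_p'$ with $\delta_{\theta_k}(\xi_k)\le u$. Markov's inequality gives $\rho_0(\delta_\theta\le U)\le e^Up$ for $\theta\in\Theta_p$. Hence

$$
\mathbb P\big(\delta_{\theta_k}(\xi_l)\le U\big)<m^{-2},\qquad k\ne l.
$$

So some realization has $\delta_{\theta_k}(\xi_l)>U$ for all $k\ne l$.

Choose $z_k\in K$ with $\delta_{\theta_k}(z_k)=0$, and set $x_k=(1-1/u)z_k+\xi_k/u\in K$. Each $\delta_\theta$ is affine and nonnegative. Thus $\delta_{\theta_k}(x_k)\le1$, and $\delta_{\theta_k}(x_l)\ge U/u=4+\log m$ for $l\ne k$. This is an $(m,p)$-configuration, a contradiction. It remains to note that $2\log m+U\le7u\Gamma p$. □

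We use the following case of the maximal inequality for VC-type classes [Chernozhukov et al., 2014, Corollary 5.1]. Let $0\le f\le1$ be fixed. Let $\mathcal E$ be a countable family of intersections of $K$ with half-spaces, each of $\rho_0$-mass at most $t$, whose union has mass at most $Vt$ with $V\ge1$. Then

$$
\mathbb E\sup_{E\in\mathcal E}|(\widehat\rho_0-\rho_0)(f\mathbf 1_E)|\le C_d\Big(\sqrt{\frac{t\log(eV)}N}+\frac{\log(eV)}N\Big). \tag{5}
$$

**Proposition A.4.** *If $\Gamma\le N$, then*

$$
\mathbb E\sup_{\theta\in B_r}\Big|\frac{\widehat\rho_0(fe_\theta)}{\rho_0(fe_\theta)}-1\Big|^2\le\frac{C\Gamma}N.
$$

*Proof.* For nonempty $\Theta_p$, let $Z_p=\sup_{\Theta_p}|(\widehat\rho_0-\rho_0)(fe_\theta)|$. By continuity, the supremum may be taken over $\Theta_p'$. Write

$$
e_\theta=\int_0^\infty e^{-u}\mathbf 1_{\{\delta_\theta\le u\}}\,du,
$$

and put $\bar u=\max(u,1)$. By Lemma A.3, we may apply (5) to the caps at level $u$ with $t=e^{\bar u}p$ and $V=e^{7\bar u\Gamma p}$. This gives

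$$
\mathbb EZ_p\le Cp\int_0^\infty e^{-u}\Big(\sqrt{\frac{e^{\bar u}\bar u\,\Gamma}N}+\frac{\bar u\,\Gamma}N\Big)du\le Cp\sqrt{\Gamma/N}.
$$

For $\alpha,\beta\in[0,1]$ we have $(\alpha-\beta)^2\le\alpha+\beta$. The Efron–Stein inequality, applied with a maximizing $\theta$, therefore yields

$$
\operatorname{Var}Z_p\le\frac1N\mathbb E\sup_{\Theta_p}(\widehat\rho_0+\rho_0)(fe_\theta)\le\frac{2p+\mathbb EZ_p}N\le\frac{Cp}N.
$$

Every $\theta\in B_r$ satisfies $p/2<\rho_0(e_\theta)\le p$ for some dyadic $p\in[1/\Gamma,1]$. Since $f\ge c$, the expectation in the statement is at most

$$
C\,\mathbb E\max_p\frac{Z_p^2}{p^2}\le C\max_p\frac{(\mathbb EZ_p)^2}{p^2}+C\sum_p\frac{\operatorname{Var}Z_p}{p^2}\le\frac{C\Gamma}N.
$$

Here $p$ runs over the dyadic values with $\Theta_p\ne\emptyset$, and we used $\sum_p1/p\le2\Gamma$. □

*Proof of the upper bound in Theorem 2.2.* We may assume $\Gamma\le N$. With $\widetilde g=\mathsf A_{\widehat\rho_0}D$,

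$$
H_R(\widehat g,g^\star)\le H_K(\widehat D,D)+2\sup_{B_R}|\log(\widetilde g/g^\star)|.
$$

Apply Lemma A.2(ii), identity (3) and Proposition A.4, together with $\min\{1,|\log t|\}\le2|t-1|$. □

### A.3 THE LOWER BOUND

We use the standard testing bound [Tsybakov, 2009, Theorems 2.2 and 2.5]. Suppose that $m+1\ge2$ hypotheses have potentials at pairwise $H_R$-distance at least $\varepsilon$, where $\varepsilon\le1$. Suppose also that each law of the data has Kullback–Leibler divergence at most $\log(em)/50$ from the zeroth law. Then the minimax risk is at least $c\varepsilon^2$.

Put $\bar\rho_0=\sigma/|\sigma|$. We first obtain the parametric terms.

**Lemma A.5.** *For $R\ge1$, $\mathfrak M(N,M,R)\ge c(1/N+1/M)$.*

*Proof.* Consider the marginals $(1+\varepsilon h_0)\bar\rho_0$ and $(1+\varepsilon h_T)\bar\rho_T$. Here $h_0,h_T$ are smooth, bounded and centered. One of them is zero, and the other is not almost surely zero. The marginals are admissible for small $\varepsilon$. Let $(g_\varepsilon,D_\varepsilon)$ be the solution with $g_\varepsilon(0)=1$. We claim that

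$$
\liminf_{\varepsilon\downarrow0}H_1(g_\varepsilon,g_0)/\varepsilon>0. \tag{6}
$$

Let $\nu=\bar\rho_0/D_0$, and define $u_\varepsilon$ by $1+\varepsilon u_\varepsilon=(1+\varepsilon h_0)D_0/D_\varepsilon$. Then

$$
(g_\varepsilon-g_0)/\varepsilon=\int q_T(x,\cdot)u_\varepsilon(x)\,\nu(dx).
$$

By Lemma A.2(i), $\log(1+\varepsilon u_\varepsilon)$ has oscillation $O(\varepsilon)$. The normalization makes $u_\varepsilon$ centered under $q_T(\cdot,0)\nu$. Hence $u_\varepsilon$ is uniformly bounded, and $|g_\varepsilon/g_0-1|\le C\varepsilon$ everywhere.

Suppose that (6) fails along a sequence. Pass to a subsequence on which $u_\varepsilon\to u$ weakly in $L^2(\nu)$. Then $\int q_T(x,y)u(x)\nu(dx)=0$ for $y\in B_1$. Uniqueness of the Laplace transform gives $u=0$. Thus $(g_\varepsilon-g_0)/\varepsilon\to0$ at every point. By dominated convergence,

$$
\frac{D_\varepsilon-D_0}\varepsilon\to\dot D:=\int\frac{q_T(\cdot,y)}{g_0(y)}h_T(y)\bar\rho_T(y)\,dy.
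$$

It follows that $u_\varepsilon\to h_0-\dot D/D_0$ pointwise, so $h_0D_0=\dot D$ holds $\bar\rho_0$-almost everywhere.

If $h_T=0$, this forces $h_0=0$ almost surely. If $h_0=0$, then $\dot D/q_T(\cdot,0)$ is an entire Laplace transform that vanishes on a set of positive Lebesgue measure, which forces $h_T=0$ almost surely. Both conclusions are excluded, so (6) holds.

The divergence is at most $CN\varepsilon^2$ when $h_T=0$ and at most $CM\varepsilon^2$ when $h_0=0$. Apply the testing bound with $\varepsilon=c/\sqrt N$ and with $\varepsilon=c/\sqrt M$, respectively. □

Now let $g,g'$ correspond to initial densities $\rho,\rho'$ and the common terminal density $\bar\rho_T$. Let $f$ be the weight associated with $\rho$. Lemma A.2(i), and (3) evaluated at $\theta$ and at $0$, give

$$
H_R(g',g)\ge\log\frac{\rho'(fe_\theta)}{\rho(fe_\theta)}-C\|\rho'-\rho\|_1,\qquad\theta\in B_r. \tag{7}
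$$

**Proposition A.6.** *If there is an $(m,p)$-configuration at radius $R\ge1$, then*

$$
\mathfrak M(N,M,R)\ge c\min\Big\{1,\frac{\log(em)}{Np}\Big\}.
$$

*Proof.* Let $p_*$ be a small constant and $m_*$ a large one. If $p>p_*$, then $\log(em)/p\le C$ and Lemma A.5 suffices. If $m<m_*$, we keep one element of the configuration and lose a constant factor. So assume that $p\le p_*$, and that $m=1$ or $m\ge m_*$.

Let $\xi$ have a fixed smooth density supported in the interior of $K$, and put $\eta=1/(1+r\operatorname{diam}K)$. Let $\phi_k$ be the density of $(1-\eta)x_k+\eta\xi$, and set $\phi_0=\bar\rho_0$. For $k\ge1$ and $\theta\in B_r$, the function $\delta_\theta$ differs from $\delta_\theta(x_k)$ by at most one on the support of $\phi_k$. Hence, for distinct $k,l\ge1$,

$$
\phi_k(e_{\theta_k})\ge e^{-2},\qquad\phi_l(e_{\theta_k})\le1/m,\qquad\phi_0(e_{\theta_k})\le p/|\sigma|. \tag{8}
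$$

Put $\kappa=(1-|\sigma|)/2$. For $0<\varepsilon\le1$ and $k=0,\dots,m$, define

$$
\rho^{(k)}=(1-\kappa mp)\phi_0+\kappa p\sum_{l=1}^m\phi_l+\varepsilon\kappa p(\phi_k-\phi_0).
$$

The coefficient of $\phi_0$ is at least $1-2\kappa=|\sigma|$, so $\rho^{(k)}\in\mathcal P_0$. Bounding the $\chi^2$-divergence by that of the mixture weights gives

$$
\chi^2(\rho^{(k)},\rho^{(0)})\le(\varepsilon\kappa p)^2\Big(\frac1{\kappa p}+2\Big)\le\varepsilon^2p.
$$

Take $k\ge1$ and $l\in\{0,\dots,m\}\setminus\{k\}$, and let $f$ be the weight associated with $\rho^{(l)}$. By (8), $\rho^{(l)}(fe_{\theta_k})\le Cp$. Since $c\le f\le1$, a suitable choice of $p_*$ and $m_*$ also gives

$$
(\rho^{(k)}-\rho^{(l)})(fe_{\theta_k})=\varepsilon\kappa p\,(\phi_k-\phi_l)(fe_{\theta_k})\ge c\varepsilon p.
$$

Moreover $\|\rho^{(k)}-\rho^{(l)}\|_1\le\varepsilon p$. By (7), the two potentials are at distance at least $\log(1+c\varepsilon)-C\varepsilon p$. This is at least $c'\varepsilon$ when $p_*$ is small enough. Take $\varepsilon^2=\min\{1,\log(em)/(50Np)\}$ and apply the testing bound. □

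Lemma A.5 and Proposition A.6 prove the lower bound in Theorem 2.2.

**Remark A.7.** The points of a configuration are $3/r$-separated, so $m\le CR^d$. Suppose that $\sigma$ is smooth and supported in the interior of $K$. Then $\Gamma(R)\ge ce^{cR}$, and a configuration attaining half of the supremum has $p\le Ce^{-cR}\log(2R)$. The bumps above have total $C^j$ norm at most $C_jmpR^{d+j}$, which is bounded in $R$. Thus, for each $j$, the lower bound persists on a sufficiently large fixed ball of $C^j$.

### A.4 PROOF OF COROLLARY 2.4

We have $g^\star(y)/g^\star(0)=\exp(-|y|^2/(2T)+O(|y|))$. By (RT) with $b_T^+>1/T$, the normalization of the corollary gives, uniformly in $R\ge1$,

$$
g^\star(0)\asymp1,\qquad\|g^\star\|_{L^2}\le C,\qquad\rho_T\big((g^\star)^{-2}\big)\le C.
$$

Let $\widetilde g=\mathsf A_{\widehat\rho_0}D$ in this normalization, and put

$$
\Xi=H_\infty(\widehat g,\widetilde g)+\sup_{B_R}|\widetilde g/g^\star-1|+|\widehat\rho_T(\mathbf 1_{B_R}/g^\star)-1|+\|\widetilde g-g^\star\|_{L^2}.
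$$

The last two terms are errors of sample means, with second moments at most $C/M$ and $C/N$. With Lemma A.2 and Proposition A.4, this gives $\mathbb E\min\{1,\Xi^2\}\le C(\Gamma/N+1/M)$.

Suppose that $\Xi$ is below a small constant. Then $\widehat g=t\,\widetilde g\,e^{O(\Xi)}$ on $\mathbb R^d$ for a scalar $t$, and the empirical normalization forces $\log t=O(\Xi)$. Hence $\|\widehat g-g^\star\|_{R,\lambda}\le C\Xi$, which proves the upper bound.

Conversely, suppose that $\varepsilon=\|g-g^\star\|_{R,\lambda}$ is below a small constant. Since $g^\star\ge c$ on $B_1$, the $L^2$ term gives $|g/g^\star-1|\le C\varepsilon$ on a subset of $B_1$ of positive measure. The oscillation term extends this bound to almost all of $B_R$. Thus $H_R(g,g^\star)\le C\varepsilon$, and the lower bound follows from Theorem 2.2. □

## B GEOMETRY OF CAPS

We prove Theorem 2.3. Since $\Gamma\ge1$, the lower bounds need proof only for large $r$.

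**Part (i).** Put $\tau=|\theta|$. Slicing the inner ball perpendicularly to $\theta$ gives

$$
\sigma(e_\theta)=c\,e^{-(R_0-r_0)\tau}\int_0^{2r_0}e^{-\tau t}\big(t(2r_0-t)\big)^{\frac{d-1}2}dt\asymp\frac{e^{-(R_0-r_0)\tau}}{(1+\tau)^{(d+1)/2}}. \tag{9}
$$

Every configuration therefore has $1/p\le Cr^{(d+1)/2}e^{(R_0-r_0)r}$. Also $\theta_k\cdot(x_k-x_l)\ge3$ for $l\ne k$, so the points are $3/r$-separated and $m\le Cr^d$. For $d=1$, the same inequality prevents two of the $\theta_k$ from having the same sign, so $m\le2$. This proves the upper bounds.

For $d=1$, the lower bound follows by taking $m=1$. For $d\ge2$, take $m=\lfloor r^{1/4}\rfloor$ equally spaced unit vectors $\omega_k$ on a great circle. Set $\theta_k=r\omega_k$, $x_k=x_0+R_0\omega_k$ and $p=\sigma(e_{\theta_1})$. For $k\ne l$,

$$
\delta_{\theta_k}(x_l)=rR_0|\omega_k-\omega_l|^2/2\ge c\sqrt r.
$$

For large $r$ this is an $(m,p)$-configuration, and (9) gives the lower bound.

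**Part (ii), upper bound.** Write $v(\theta)=\int_Ke_\theta\,dx$. Given a configuration, let $C_k=\{x\in K:\delta_{\theta_k}(x)\le1\}$, choose $z_k\in K$ with $\delta_{\theta_k}(z_k)=0$, and set

$$
E_k=\theta_k+\tfrac14(C_k-C_k)^\circ,
$$

where $\circ$ denotes the polar body. We have $|C_k|\le e\,v(\theta_k)\le ep/a$. John's ellipsoid theorem then gives $|E_k|\ge c/|C_k|\ge c'/p$. The cap $C_k$ contains $z_k+(K-z_k)/(1+r\operatorname{diam}K)$, so $E_k\subset B_{Cr}$.

We show that the sets $E_k$ are disjoint. For $x\in K$, the point $z_k+(x-z_k)/\max\{1,\delta_{\theta_k}(x)\}$ lies in $C_k$. Hence

$$
|\zeta\cdot(x-z_k)|\le\max\{1,\delta_{\theta_k}(x)\},\qquad\zeta\in(C_k-C_k)^\circ.
$$

For $\theta\in E_k$ and $l\ne k$, this gives $\theta\cdot(z_k-x_k)\le5/4$ and $\theta\cdot(z_k-x_l)\ge3$. So $k$ is the unique maximizer of $l\mapsto\theta\cdot x_l$, which proves disjointness.

Comparing volumes gives $m/p\le Cr^d$. Since $\log(em)\le m$, we obtain $\Gamma(R)\le Cr^d$.

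If $K$ is a polytope, take a vertex $z$ and a unit vector $\omega$ in the interior of its normal cone. Then $\delta_{r\omega}(x)\ge cr|x-z|$, so $v(r\omega)\le Cr^{-d}$. A configuration with $m=1$ gives $\Gamma(R)\ge cr^d$. Balls are covered by part (i) with $r_0=R_0$.

**Part (ii), lower bound.** We show that $K$ has either many separated caps as light as those of a ball, or one much lighter cap.

Let $K\subset B_\varrho$. Let $\Theta$ be the compact set of $\theta$ with $2r/5\le|\theta|\le r$ for which some $z_\theta\in K$ satisfies

$$
\theta\cdot(z_\theta-x)\ge\frac r{10\varrho}|x-z_\theta|^2\qquad\text{for all }x\in K. \tag{10}
$$

The point $z_\theta$ is the unique maximizer of $\theta\cdot x$ on $K$, and it is continuous on $\Theta$. The left side of (10) equals $\delta_\theta(x)$. Use one half of $\delta_\theta$ to integrate along $\theta$, and bound the other half by (10) to integrate in the remaining directions. This gives

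$$
v(\theta)\le Cr^{-(d+1)/2},\qquad\theta\in\Theta. \tag{11}
$$

We next show that $|\Theta|\ge cr^d$. For $3\varrho\le|y|\le4\varrho$, let $z(y)$ be a point of $K$ farthest from $y$. Then

$$
(z(y)-y)\cdot(z(y)-x)\ge|x-z(y)|^2/2,\qquad x\in K,
$$

so $r(z(y)-y)/(5\varrho)\in\Theta$. Adding this inequality for two points $y,y'$ gives $(y-y')\cdot(z(y)-z(y'))\le0$. Therefore $y\mapsto z(y)-y$ does not decrease distances. It does not decrease outer Lebesgue measure either, and the claim follows.

Put $m=\lfloor r^{1/8}\rfloor$ and $\Delta=r^{-1/4}$. Suppose first that there are $m$ points $z_\theta$, $\theta\in\Theta$, at mutual distance at least $\Delta$. By (10) and (11), for large $r$ they form a configuration with $p=Cr^{-(d+1)/2}$. This gives the required bound.

Otherwise, fewer than $m$ balls of radius $\Delta$ cover all the points $z_\theta$. Then there are a point $z_*\in K$ and a measurable set $\Theta_*\subset\Theta$ with $|\Theta_*|\ge cr^d/m$ such that $|z_\theta-z_*|\le\Delta$ on $\Theta_*$.

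Let $\beta(\theta)$ and $\Sigma(\theta)$ be the mean and covariance of the density $e_\theta/v(\theta)$ on $K$. The map $\beta$ is the gradient of the strictly convex function $\log\int_Ke^{\theta\cdot x}dx$. It is therefore injective, with Jacobian matrix $\Sigma$. The density is at most $1/v(\theta)$, so its entropy is at least $\log v(\theta)$. The Gaussian maximum entropy bound gives

$$
\det\Sigma(\theta)\ge(2\pi e)^{-d}v(\theta)^2.
$$

The function $t^dv(t\theta)=\int_{t(K-z_\theta)}e^{\theta\cdot x}dx$ is nondecreasing in $t$. Differentiating its logarithm at $t=1$ yields $\delta_\theta(\beta(\theta))\le d$. Thus $\beta(\theta)$ lies within $C/r$ of $\partial K$. By (10), it also lies within $Cr^{-1/2}\le\Delta$ of $z_\theta$.

So $\beta(\Theta_*)$ lies in the inner boundary layer of width $C/r$ of the convex body $K\cap B(z_*,2\Delta)$. This body has surface area at most $C\Delta^{d-1}$. Consequently

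$$
\int_{\Theta_*}v(\theta)^2\,d\theta\le C|\beta(\Theta_*)|\le C\Delta^{d-1}/r.
$$

Since $d\ge2$, some $\theta\in\Theta_*$ has $v(\theta)^2\le Cm\Delta^{d-1}r^{-d-1}\le Cr^{-d-1-1/8}$. A configuration of size one now gives $\Gamma(R)\ge cr^{(d+1)/2+1/16}$, which exceeds the required bound. □

## C HÖLDER DENSITIES

We prove Theorem 2.5.

**Upper bound.** If the first term of $\Psi$ is the smallest, use $\widehat g$ and Theorems 2.2 and 2.3. Otherwise use $g=\mathsf A_\mu\widehat D$, for a random measure $\mu$ on $K$ specified below. (If $\mu=0$, take any $g$.) By (3),

$$
H_R(g,g^\star)\le H_K(\widehat D,D)+2\sup_{\theta\in B_r}\Big|\log\frac{\mu(fe_\theta)}{\rho_0(fe_\theta)}\Big|. \tag{12}
$$

Lemma A.2(ii) handles the first summand, because $\Psi\ge c/N$.

Suppose that the third term is the smallest, and put $h=(\log N/N)^{1/(2s+d)}$. Let $\mu$ be the histogram on the Voronoi cells of a maximal $h$-separated subset of $K$. The cells have diameter at most $2h$ and volume at least $ch^d$. The Hölder condition, Bernstein's inequality and a union bound give $\mathbb E\|\mu/\rho_0-1\|_\infty^2\le Ch^{2s}$. This suffices in (12), also for $R=\infty$.

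Suppose that the second term is the smallest. Comparing it with the first term shows that $\log N\le C\log(2R)$. Put $h=\frac12\Psi^{1/(2s)}\le\frac12$, and smooth radially:

$$
\mu(\varphi)=\frac1N\sum_{i=1}^N\frac1h\int_0^h(1-t)^{-d}(\varphi\mathbf 1_K)\Big(\frac{X_i}{1-t}\Big)dt.
$$

For $\varphi\ge0$, a change of variables gives

$$
\mathbb E\mu(\varphi)=\int_K\varphi(x)\,\frac1h\int_0^h\rho_0((1-t)x)\,dt\,dx=(1+O(h^s))\rho_0(\varphi).
$$

We have $e_\theta(z)\le e^{-|\theta|(1-|z|)}$. Treating $|x|<1/4$ and $|x|\ge1/4$ separately, we obtain

$$
\int_0^h(e_\theta\mathbf 1_K)\big(x/(1-t)\big)\,dt\le C/(1+|\theta|).
$$

By (9), the ratio in (12) is therefore an average of independent variables with mean $1+O(h^s)$ and values in $[0,CR^{(d-1)/2}/h]$. Its logarithm is 2-Lipschitz in $\theta$, since both measures live on $B_1$. Apply Bernstein's inequality on a $1/N$-net of $B_r$, which has at most $(CRN)^d$ points. The truncated second moment of the supremum in (12) is then at most

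$$
C\Big(h^{2s}+\frac{R^{(d-1)/2}\log(2R)}{Nh}+\frac1{N^2}\Big)\le C\Psi.
$$

**Lower bound.** The risk is nondecreasing in $R$, and $\Psi$ is constant for large $R$, so we may assume $R<\infty$. The hypotheses of Lemma A.5 satisfy the Hölder condition when $\varepsilon$ is small. That lemma gives the term $1/M$. It also covers the cases of bounded $R$ or bounded $N$, in which $\Psi\le C/N$.

Assume now that $R$ and $N$ are large, and put

$$
h=\max\{1/R,\Psi^{1/(2s)}\},\qquad\ell=\max\{h,R^{-1/2}\},\qquad m=\lfloor\ell^{-1/2}\rfloor.
$$

Then $\ell$ is small, and

$$
N\Psi h\ell^{d-1}\le C\log m. \tag{13}
$$

To check (13), bound $\Psi$ by its first term if $h=1/R$, by its second if $1/R<h\le R^{-1/2}$, and by its third if $h>R^{-1/2}$. In the first two cases $\log m\asymp\log R$. In the third, $\log m\ge c\log N$.

Take $m$ equally spaced unit vectors $\omega_k$ on a great circle. Let $\theta_k=r\omega_k$ and $C_k=\{x\in K:\delta_{\theta_k}(x)\le1\}$. On $K$, define

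$$
\psi_k=(1-\operatorname{dist}(\cdot,C_k)/h)_+.
$$

The support of $\psi_k$ lies within $C\ell$ of $\omega_k$ and has width at most $Ch$ along $\omega_k$. Its volume is therefore at most $Ch\ell^{d-1}$. Let $\bar\psi$ be the common average of the $\psi_k$ over $K$. With $\varepsilon=c_0\sqrt\Psi\le c_0h^s$, define

$$
\rho^{(0)}=\frac{\mathbf 1_K}{|K|},\qquad\rho^{(k)}=\big(1+\varepsilon(\psi_k-\bar\psi)\big)\rho^{(0)}.
$$

For small $c_0$ these densities belong to the class, and (13) gives $N\chi^2(\rho^{(k)},\rho^{(0)})\le\log(em)/50$.

Fix $k\ge1$ and $l\ne k$, and let $f$ be the weight associated with $\rho^{(l)}$. Consider the probability density proportional to $fe_{\theta_k}$ on $K$. It gives mass at least $c$ to $C_k$, by (9) and $|C_k|\asymp r^{-(d+1)/2}$. If $l\ge1$, then on the support of $\psi_l$,

$$
\delta_{\theta_k}(x)\ge r|x-\omega_k|^2/2\ge cR\ell\ge c\sqrt R.
$$

That support thus has mass at most $CR^{(d+1)/2}e^{-c\sqrt R}$. For $l=0$ we use $\bar\psi\le C\ell$ instead. In both cases,

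$$
\frac{\rho^{(k)}(fe_{\theta_k})}{\rho^{(l)}(fe_{\theta_k})}\ge1+c\varepsilon,\qquad\|\rho^{(k)}-\rho^{(l)}\|_1\le C\varepsilon\ell.
$$

By (7), the potentials are pairwise $c'\varepsilon$-separated. The testing bound gives a risk of at least $c\Psi$. □
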